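\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\I}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\tH}{\mathbf H}
\newcommand{\sH}{\mathbb H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\jt}{\langle t\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Good}{\texttt{Good}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}\ }

\title{Tameness of dynamical sources: optimal exponents,\\ with and without diophantine conditions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The remainder terms in the average-case analysis of tries and binary search trees are governed by the region where the Dirichlet series of the source is analytic and of polynomial growth. For a complete expanding dynamical source of class $\mathcal C^2$ (the \Good\ Class) which satisfies a diophantine condition of exponent $\mu$, Roux and Vall\'ee obtained a region $\Re s>1-c|\Im s|^{-\alpha}$. Their threshold for $\alpha$ depends on the contraction rates and is at least $6\mu+7$.

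We lower this threshold to $2\mu+2$ and prove that this value is optimal. More generally, we only ask that the logarithms of the derivatives of the inverse branches, and that of the initial density, be uniformly H\"older of exponent $\eta\le1$. The optimal threshold is then $\max(2\mu+2,\,1/\eta-1)$. Its two terms come from a dichotomy. If the system is not smoothly conjugate to an affine one, no arithmetic condition is needed: for $\eta<1$ the exponent $1/\eta-1$ is always admissible, and no smaller exponent is admissible in general. If it is conjugate to an affine one, we give an exact formula for the threshold valid for all initial densities.
\end{abstract}

\paragraph{Plan of the paper.}
Section 1 recalls what tameness is and how it is used in the analysis of trees. Section 2 describes the sources under study and states the main result (Theorem 3), followed by the two theorems from which it derives (Theorems 4 and 5). It ends with an account of earlier work. The upper bounds are proved in Section 3, and their optimality in Section 4.

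\section{Sources, trees and tameness.}

\hd{1.1. The Dirichlet series of a source.}
Let $\Sigma$ be a finite or countable alphabet. A source $\mathcal S$ emits a random infinite word, and $p_w$ denotes the probability that this word has the prefix $w\in\Sigma^\star$. The Dirichlet series \cite{Va} and the entropy of the source are
\[
\Lambda(s)=\sum_{w\in\Sigma^\star}p_w^s,\qquad h(\mathcal S)=\lim_{n\to\infty}-\frac1n\sum_{w\in\Sigma^n}p_w\log p_w .
\]
We always write $s=\sigma+it$ and $\jt=\max(2,|t|)$. The notation $X\ll Y$ means $X=O(Y)$.

\begin{Def}[\cite{VCFF,RV}]
A source is tame in a region containing $\{\sigma\ge1\}$ if $\Lambda$ extends meromorphically to this region, has there a single pole, which is simple, located at $s=1$ and of residue $1/h(\mathcal S)$, and grows at most polynomially as $|s|\to\infty$. The source is

$(a)$ S--tame if it is tame in a region $\sigma>1-\delta$ with $\delta>0$;

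$(b)$ H--tame of exponent $\alpha>0$ if it is tame in a region $\sigma>1-c\jt^{-\alpha}$ with $c>0$.
\end{Def}

\hd{1.2. Why the exponent matters.}
Take $n$ words independently from the source. We consider the size and the path length of their trie, and the number of symbol comparisons needed to build their binary search tree. The following statement is part of \cite[Theorem 2]{RV}; see also \cite{CFV,VCFF}.

\begin{Thm}[Cl\'ement, Fill, Flajolet, Vall\'ee]
For an S--tame or H--tame source, the three mean costs have the form $nP(\log n)+E(n)$, where $P$ is a polynomial of respective degree $0,1,2$ with leading coefficient $1/h(\mathcal S)$. In the S--tame case, $E(n)=O(n^{1-\delta})$ for some $\delta>0$. In the H--tame case of exponent $\alpha$, one has $E(n)=O(n\exp[-(\log n)^\beta])$ for every $\beta<1/(\alpha+1)$.
\end{Thm}

\hd{1.3. The memoryless case.}
If the symbols are independent, with probabilities $(q_m)$, then
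\begin{equation}\label{lambda}
\Lambda(s)=\frac1{1-\lambda(s)},\qquad \lambda(s)=\sum_{m\in\Sigma}q_m^s,
\end{equation}
and tameness depends on the rational approximations of the ratios of the $\log q_m$ \cite{FRV,LF}. We normalise irrationality exponents as in \cite{RV}. An irrational number $\xi$ is \emph{diophantine with exponent $\mu$} if
\[
\mu=\sup\big\{\omega;\ |\xi-j/n|\le n^{-2-\omega}\text{ for infinitely many }(j,n)\in\mathbb Z\times\mathbb N\big\}
\]
is finite. Almost every number has exponent $0$, and every $\mu\ge0$ occurs. For a binary memoryless source whose ratio $\log q_1/\log q_2$ has exponent $\mu$, the threshold for H--tameness is $2\mu+2$ \cite{FRV}. We shall see that the correlations of a smooth dynamical source never make this threshold worse.

\section{Optimal tameness of dynamical sources.}

\hd{2.1. The classes $\Good(\eta)$.}
Let $\I=[0,1]$. A (complete) \emph{system} is a family $(h_m)_{m\in\Sigma}$ of $\mathcal C^1$ maps from $\I$ to $\I$, with nowhere vanishing derivatives, whose images have disjoint interiors and total length $1$. These maps are the inverse branches of a shift $T$. For $w=m_1\dots m_n$, we put $h_w=h_{m_1}\circ\dots\circ h_{m_n}$ and $\I_w=h_w(\I)$. A probability density $g$ on $\I$ then defines a dynamical source \cite{Va}, with $p_w=\int_{\I_w}g$.

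\begin{Def}
Let $0<\eta\le1$. A system belongs to the class $\Good(\eta)$ if there are constants $\rho<1$, $A>0$ and $\sigma_0<1$ such that

$(G1)$ $|h_m'(x)|\le\rho$ for all $m$ and $x$;

$(G2)$ $\big|\log|h_m'(x)|-\log|h_m'(y)|\big|\le A|x-y|^\eta$ for all $m$, $x$ and $y$;

$(G3)$ $\sum_m\|h_m'\|_\infty^{\sigma_0}<\infty$.

\noindent A density is admissible if it is strictly positive and $\eta$--H\"older on $\I$. A source of the class $\Good(\eta)$ is given by such a system and an admissible density.
\end{Def}

The \Good\ Class of \cite{RV} consists of the systems of $\Good(1)$ whose branches are $\mathcal C^2$.

\hd{2.2. The two operators.}
The tangent and secant transfer operators are
\[
\tH_s[f](x)=\sum_m|h_m'(x)|^sf(h_m(x)),\qquad
\sH_s[F](x,y)=\sum_m\left|\frac{h_m(x)-h_m(y)}{x-y}\right|^sF(h_m(x),h_m(y)).
\]
They act on $\eta$--H\"older functions on $\I$ and on $\I^2$ respectively, the square carrying the maximum distance. We write $[f]$ for the H\"older seminorm, and put
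\[
\|f\|_{(t)}=\|f\|_\infty+\frac{[f]}{\jt},\qquad \cR(t)=\big\|(I-\sH_{1+it})^{-1}\big\|_{(t)},
\]
with $\cR(t)=\infty$ when the inverse does not exist. For the \Good\ Class, \cite{RV} works on the closed invariant subspace $\mathcal C^1(\I^2)$. Our upper bounds hold there too, since the inverse is the limit of $\sum_nz^n\sH_{1+it}^n$ as $z\uparrow1$.

\hd{2.3. Diophantine conditions and the main result.}
For a branch $h=h_w$ with $|w|\ge1$, let $h^\star$ be its fixed point, and let $c(h)=|w|^{-1}\log|h'(h^\star)|$.

\begin{Def}[\cite{RV}]
A system satisfies {\tt DIOP2} with exponent $\mu$ if some ratio $c(h)/c(k)$ is diophantine with exponent $\mu$. It satisfies {\tt DIOP3} with exponent $\mu$ if the same holds for some ratio $(c(h)-c(k))/(c(h)-c(\ell))$.
\end{Def}

The result we improve is \cite[Theorem 5]{RV}.

\begin{Thm}[Dolgopyat, Naud, Melbourne, Roux--Vall\'ee]
A source of the \Good\ Class which satisfies {\tt DIOP2} or {\tt DIOP3} with exponent $\mu$ is H--tame, and $\cR(t)=O(|t|^\alpha)$ as $|t|\to\infty$ for every
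\[
\alpha>4\mu+3+\nu\,\frac{2\mu+4}{|\log\rho|}.
\]
\end{Thm}

Here $\nu$ is at least the largest of the numbers $|c(h)|$ for the branches involved.\footnote{The absolute values are omitted in \cite{RV}, but the positive quantity is the one which the argument there requires.} Since $|c(h)|\ge|\log\rho|$, this threshold is at least $6\mu+7$, and it is unbounded over the class for fixed $\mu$. Our main result gives the optimal threshold, for a larger class of sources.

\begin{Thm}[Main theorem]\label{main}
Let $0<\eta\le1$ and $\mu\ge0$, and put
\[
\alpha(\eta,\mu)=\max\Big(2\mu+2,\ \frac1\eta-1\Big).
\]

$(a)$ Consider a source of the class $\Good(\eta)$ which satisfies {\tt DIOP2} or {\tt DIOP3} with exponent $\mu$. For every $\alpha>\alpha(\eta,\mu)$, it is H--tame of exponent $\alpha$, and $\cR(t)\ll|t|^\alpha$ for $|t|\ge2$.

$(b)$ Some source of the class $\Good(\eta)$, with finite alphabet and uniform density, satisfies both conditions with exponent $\mu$ and is not H--tame of any exponent $\alpha<\alpha(\eta,\mu)$. When $\eta\ge1/(2\mu+3)$, it can be taken in the \Good\ Class.
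\end{Thm}

Thus the optimal threshold for the \Good\ Class is $2\mu+2$. For $\mu=0$ it equals $2$, where Theorem 2 gives at least $7$.

\hd{2.4. Linear and non-linear systems.}
The two terms of $\alpha(\eta,\mu)$ belong to two disjoint families of systems.

\begin{Def}
A system of $\Good(\eta)$ is linear if there is an admissible density $g_0$, with distribution function $G_0$, such that all the maps $G_0\circ h_m\circ G_0^{-1}$ are affine. Otherwise it is non-linear.
\end{Def}

A criterion of Liv\v sic type shows that one periodic orbit is enough to certify non-linearity.

\begin{Pro}\label{liv}
A system of $\Good(\eta)$ is linear if and only if $n\,c(h_w)=c(h_{m_1})+\dots+c(h_{m_n})$ for every non-empty word $w=m_1\dots m_n$.
\end{Pro}

\hd{2.5. Tameness of non-linear systems.}
Here no arithmetic condition is needed.

\begin{Thm}\label{nonlin}
$(a)$ Every non-linear system of $\Good(\eta)$ satisfies
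\[
\cR(t)\ll|t|^{1/\eta-1}+\log|t|\qquad(|t|\ge2).
\]
With any admissible density, the source is H--tame of exponent $1/\eta-1$ if $\eta<1$, and of every positive exponent if $\eta=1$.

$(b)$ For every $\eta<1$, there is a non-linear source of $\Good(\eta)$, with finite alphabet and uniform density, for which $\cR(t_j)\gg t_j^{1/\eta-1}$ along a sequence $t_j\to\infty$, and which is not H--tame of any exponent smaller than $1/\eta-1$.

$(c)$ A non-linear system of the \Good\ Class, with any admissible density, gives an S--tame source.
\end{Thm}

For $\eta<1$, assertions $(a)$ and $(b)$ agree up to a constant factor. Assertion $(c)$ is deduced from a known form of Dolgopyat's estimate. It completes the classification and is not used in the proof of Theorem \ref{main}.

\hd{2.6. Tameness of linear systems.}
For a linear system, the numbers $q_m=e^{c(h_m)}$ are the absolute slopes of the affine model, and their sum is $1$. With $\lambda$ as in \eqref{lambda}, we put
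\[
\alpha^\star=\limsup_{t\to\infty}\frac{-\log|1-\lambda(1+it)|}{\log t}\in[0,\infty].
\]

\begin{Thm}\label{lin}
Consider a linear system of $\Good(\eta)$.

$(a)$ For $|t|\ge2$, one has $|1-\lambda(1+it)|^{-1}\ll\cR(t)\ll|1-\lambda(1+it)|^{-1}+\log|t|$. With any admissible density, the source is H--tame of every exponent $\alpha>\alpha^\star$.

$(b)$ Under {\tt DIOP2} or {\tt DIOP3} with exponent $\mu$, one has $\alpha^\star\le2\mu+2$.

$(c)$ With the density $g_0$, the source is not S--tame, nor H--tame of any exponent $\alpha<\alpha^\star$.
\end{Thm}

\hd{2.7. Consequences.}
Theorems \ref{nonlin}$(a)$ and \ref{lin}$(a,b)$ give Theorem \ref{main}$(a)$ at once. We also obtain conditions which are necessary as well as sufficient.

\begin{Cor}\label{class}
A system of $\Good(\eta)$ gives an H--tame source for every admissible density if and only if it is non-linear, or linear with $\alpha^\star<\infty$. A system of the \Good\ Class gives an S--tame source for every admissible density if and only if it is non-linear.
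\end{Cor}

The words ``for every admissible density'' cannot be dropped (see 4.4). Finally, Theorem 1 transfers these results to trees.

\begin{Cor}
For a source of $\Good(\eta)$, the estimate $E(n)=O(n\exp[-(\log n)^\beta])$ holds for every $\beta<\eta$ if the system is non-linear. It holds for every $\beta<\min(\eta,1/(2\mu+3))$ under {\tt DIOP2} or {\tt DIOP3} with exponent $\mu$.
\end{Cor}

\hd{2.8. Earlier work.}
Polynomial bounds under a diophantine condition on periodic orbits originate with Dolgopyat \cite{D2}. They were developed by Naud \cite{Na} and Melbourne \cite{Me}, and brought to sources in \cite{RV}. Dolgopyat \cite[Appendix]{D2} also gave a second criterion, namely that the range of the temporal distance function have positive lower box dimension. On a connected set this holds as soon as the function is not identically zero; see \cite[Section 8.4]{BBM}, and \cite{Zh} for a more recent refinement. The idea of exploiting the range of a continuous function, which we use in 3.4, comes from there. These criteria yield some polynomial bound, and the question of its exponent is the subject of this paper. To our knowledge, the optimal exponent was known only for memoryless sources \cite{FRV,LF}. The arithmetic computations in 3.6 and 4.2 are those of the memoryless case.

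Vertical strips originate in \cite{D1}. Baladi and Vall\'ee \cite{BV} treated infinite alphabets, and Cesaratto and Vall\'ee \cite{CV} proved S--tameness under the {\tt UNI} Condition. Avila, Gou\"ezel and Yoccoz \cite{AGY} showed, for $\mathcal C^1$ roof functions, that a weak form of {\tt UNI} is equivalent to not being cohomologous to a locally constant function; see also \cite{AM}, and \cite{ARW,BS} for $\mathcal C^2$ self-conformal systems. In Theorem \ref{nonlin}$(c)$ we only add the passage from the tangent operator to $\Lambda$. These results differentiate the roof function, which is here $\log|T'|$. Theorem \ref{nonlin}$(b)$ shows that their conclusion can fail when this function is only H\"older.

Our main new step is in 3.4. We keep the defect of an almost invariant function in quadratic mean, and we measure the set where it is large by its Hausdorff content, one scale at a time. Among the auxiliary tools, the telescoping in Lemma \ref{series} is modelled on a lemma of Ruelle \cite{Ru}, and Lemma \ref{circles} is a classical device of analytic number theory.

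\section{Proofs of the upper bounds.}

\hd{3.1. Basic estimates.}
Put $r_w=\log|h_w'|$, $b_w=|\I_w|$, $B=A/(1-\rho^\eta)$ and $K=e^B$. The chain rule, $(G1)$ and $(G2)$ give
\begin{equation}\label{dist}
r_{uv}=r_u\circ h_v+r_v,\qquad [r_w]\le B,\qquad K^{-1}\le\frac{|h_w'|}{b_w}\le K,\qquad K^{-1}\le\frac{b_{uv}}{b_ub_v}\le K .
\end{equation}
Also $b_w\le\rho^{|w|}$ and $\sum_{w\in\Sigma^n}b_w=1$. Since $p_w\le\|g\|_\infty\rho^{|w|}$, we have
\begin{equation}\label{triv}
|\Lambda(s)|\le\Lambda(\sigma)\ll1+(\sigma-1)^{-1}\qquad(\sigma>1).
\end{equation}
We use the classical spectral gap of $\tH_1$ (see \cite{Ba}, and \cite[Section 2]{AM} for this setting): there are an admissible density $\varphi=\tH_1\varphi$ and a constant $\theta<1$ such that
\begin{equation}\label{gap}
\Big\|\tH_1^nf-\varphi\int_\I f\Big\|_{(0)}\ll\theta^n\|f\|_{(0)} .
\end{equation}
Fix $\delta_0=\frac12\min(\eta,1-\sigma_0)$.

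\begin{Lem}\label{basic}
Let $\bL_s$ be $\tH_s$ or $\sH_s$. In the strip $|\sigma-1|\le\delta_0$, it is analytic in $s$, and the $(t)$--norms of $\bL_s$ and $\partial_s\bL_s$ are bounded. Its spectral radius is less than $1$ for $\sigma>1$. For $s=1+it$ and $Q\ge1$, the following hold with constants independent of $t$, $n$, $f$ and $Q$.

$(a)$ $\|\bL_s^nf\|_\infty\le K\|f\|_\infty$ and $\|\bL_s^nf\|_{(t)}\le C\|f\|_\infty+K\rho^{\eta n}\|f\|_{(t)}$.

$(b)$ $\|f\|_{(t)}\ll\|f\|_\infty+\|(I-\bL_s)f\|_{(t)}$.

$(c)$ If $\|f\|_\infty\le Q\|(I-\bL_s)f\|_{(t)}$ for all $f$, then $I-\bL_s$ has an inverse of $(t)$--norm $O(Q)$.

$(d)$ If $\|(I-\bL_s)^{-1}\|_{(t)}\le Q$, then $\|(I-\bL_{\sigma+it})^{-1}\|_{(t)}\le2Q$ for $|\sigma-1|\le c/Q$.
\end{Lem}

\begin{proof}
The absolute value of the secant of $h_w$ is $\int_0^1|h_w'|((1-z)x+zy)\,dz$. Like $|h_w'|$, it lies between $b_w/K$ and $\min(Kb_w,\rho^{|w|})$, and its logarithm has seminorm at most $B$. Hence, for both operators, the weight attached to $w\in\Sigma^n$ in $\bL_s^n$ has supremum at most $(Kb_w)^\sigma$ and seminorm at most $B|s|(Kb_w)^\sigma$. Composition with $h_w$ multiplies seminorms by at most $\rho^{\eta n}$. Summation over $w$ gives $(a)$, and the bound $\rho^{\sigma-1}$ on the spectral radius for $\sigma\ge1$. Differentiating the weight of a symbol $m$ with respect to $s$ costs a factor $O(1+|\log b_m|)$, so that the first assertion follows from $(G3)$.

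For $(b)$, fix $n$ with $K\rho^{\eta n}\le1/2$, and apply $(a)$ to $f=\bL_s^nf+\sum_{j<n}\bL_s^j(I-\bL_s)f$.

Under the hypothesis of $(c)$, we get $\|f\|_{(t)}\ll Q\|(I-\bL_s)f\|_{(t)}$ from $(b)$. If $1$ were in the spectrum of $\bL_s$, it would be a boundary point of the spectrum, hence an approximate eigenvalue. This is excluded by the last inequality. Assertion $(d)$ follows from the bound on $\partial_s\bL_s$ and a Neumann series.
\end{proof}

\hd{3.2. Reduction to the tangent operator.}
Let $\cR_0(t)=\|(I-\tH_{1+it})^{-1}\|_{(t)}\in(0,\infty]$. The next two lemmas show that it controls both $\cR$ and $\Lambda$.

\begin{Lem}\label{secant}
One has $\cR_0(t)\le\cR(t)\ll\cR_0(t)+\log\jt$.
\end{Lem}

\begin{proof}
Let $s=1+it$ and $\diag F(x)=F(x,x)$, so that $\diag\circ\,\sH_s=\tH_s\circ\diag$. If $F(x,y)=f(x)$, then $(I-z\tH_s)^{-1}f=\diag(I-z\sH_s)^{-1}F$ for $0<z<1$. Letting $z\uparrow1$ gives the first inequality.

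Now assume $\cR_0(t)<\infty$, and let $F=(I-\sH_s)U$. Then $\|\diag U\|_\infty\le\cR_0(t)\|F\|_{(t)}$. Write $U=\sum_{n<N}\sH_s^nF+\sH_s^NU$. The last term only involves values of $U$ within $\rho^N$ of the diagonal, so
\[
\|U\|_\infty\le KN\|F\|_\infty+K\cR_0(t)\|F\|_{(t)}+K\rho^{\eta N}[U].
\]
By Lemma \ref{basic}$(b)$, there is $N=O(\log\jt)$ for which the last term is at most $\frac12(\|U\|_\infty+\|F\|_{(t)})$. Lemma \ref{basic}$(c)$ concludes the proof.
\end{proof}

\begin{Lem}\label{series}
Let $g$ be admissible. On the strip $|\sigma-1|<\delta_0$, there are an analytic function $\Theta(s)=O(|s|)$ and an analytic family of linear forms $\chi_s$, with $|\chi_s(f)|\ll|s|\,\|f\|_\infty$, such that
\begin{equation}\label{formula}
\Lambda(s)=\chi_s\big((I-\tH_s)^{-1}[g^s]\big)+\Theta(s)\qquad(1<\sigma<1+\delta_0).
\end{equation}
The series $\Lambda$ has a simple pole at $s=1$, of residue $1/h(\mathcal S)$. If moreover $\cR_0(t)<\infty$ for all $t\ne0$, the following hold.

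$(a)$ If $\alpha>0$ and $\cR_0(t)\ll|t|^\alpha$ for large $|t|$, the source is H--tame of exponent $\alpha$.

$(b)$ If, for some $\delta>0$, the inverse $(I-\tH_s)^{-1}$ exists and has polynomial growth for $|\sigma-1|<\delta$ and large $|t|$, the source is S--tame.
\end{Lem}

\begin{proof}
Put $\chi_{n,s}(f)=\sum_{w\in\Sigma^n}b_w^sf(h_w(0))$, and define
\[
\chi_s(f)=f(0)+\sum_{n\ge0}\big(\chi_{n+1,s}(f)-\chi_{n,s}(\tH_sf)\big),\qquad
\Theta(s)=\sum_{w\in\Sigma^\star}\big(p_w^s-b_w^s\,g(h_w(0))^s\big).
\]
The ratios $b_{mw}/b_w$ and $p_w/b_w$ are values taken by $|h_m'|$ and by $g$ on $\I_w$. Therefore
\[
\big|b_{mw}^s-b_w^s|h_m'(h_w(0))|^s\big|\ll|s|\,b_m^\sigma b_w^{\sigma+\eta},\qquad
\big|p_w^s-b_w^sg(h_w(0))^s\big|\ll|s|\,b_w^{\sigma+\eta}.
\]
In the strip, $\sum_mb_m^\sigma\ll1$ and $\sum_{w\in\Sigma^n}b_w^{\sigma+\eta}\le\rho^{n\eta/2}$. So both series converge locally uniformly, with the stated bounds. For $\sigma>1$ we may rearrange the first one as $\chi_s(f)=\sum_n\chi_{n,s}((I-\tH_s)f)$, and \eqref{formula} follows.

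By \eqref{gap} and analytic perturbation theory, the dominant eigenvalue of $\tH_s$ has derivative $-\mathsf h$ at $s=1$, where $\mathsf h=\int\varphi\log|T'|>0$. Thus $(I-\tH_s)^{-1}$ has a simple pole at $1$, with residue $f\mapsto\mathsf h^{-1}\varphi\int f$. Since $\chi_1(\varphi)=\lim_n\chi_{n,1}(\varphi)=\int\varphi=1$, the residue of $\Lambda$ is $1/\mathsf h$. By \eqref{dist} and \eqref{gap},
\[
-\sum_{w\in\Sigma^n}p_w\log p_w=\sum_{j<n}\int\log|T'|\cdot\tH_1^jg+O(1)=n\mathsf h+O(1),
\]
so that $\mathsf h=h(\mathcal S)$.

If $\cR_0(t)<\infty$ for $t\ne0$, formula \eqref{formula} continues $\Lambda$ to a neighbourhood of each bounded segment of the line $\sigma=1$, with no pole other than $1$. For large $|t|$ we use $\|g^s\|_{(t)}\ll1$, together with Lemma \ref{basic}$(d)$ in case $(a)$ and with the hypothesis in case $(b)$. To the right of the region so obtained, \eqref{triv} gives polynomial growth.
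\end{proof}

\hd{3.3. What non-linearity provides.}
Put $\Psi_{u,v}=r_u-r_v$, and write $\osc f=\max f-\min f$. By \eqref{dist}, for $u,v\in\Sigma^n$ and any words $u',v'$,
\begin{equation}\label{prefix}
[\Psi_{u'u,\,v'v}-\Psi_{u,v}]\le2B\rho^{\eta n}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{liv}]
We show that both conditions are equivalent to
\begin{equation}\label{flat}
\lim_{n\to\infty}\ \sup_{u,v\in\Sigma^n}\osc\Psi_{u,v}=0 .
\end{equation}
Put $L(w)=|w|\,c(h_w)$ and fix a symbol $a$. A $\mathcal C^1$ conjugacy preserves derivatives at fixed points, so $L$ is additive for a linear system.

Assume that $L$ is additive. Let $u,v\in\Sigma^n$, put $\bar u=a^nu$ and $\bar v=a^nv$, and let $z$ be any word. The fixed points of $h_{\bar uz}$ and $h_{\bar vz}$ both lie in $\I_{a^n}$, whence
\[
\big|L(\bar uz)-L(\bar vz)-\Psi_{\bar u,\bar v}(h_z(0))\big|\le B\rho^{\eta n}+2B\rho^{\eta|z|}.
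\]
The difference $L(\bar uz)-L(\bar vz)$ does not depend on $z$, and every point of $\I$ is a limit of points $h_z(0)$ with $|z|\to\infty$. So $\osc\Psi_{\bar u,\bar v}\le2B\rho^{\eta n}$, and \eqref{prefix} gives \eqref{flat}.

Assume \eqref{flat}. The functions $r_{a^n}-r_{a^n}(0)$ converge uniformly to a function $\psi$ with $[\psi]\le B$. Passing to the limit in $\Psi_{a^nm,\,a^{n+1}}=r_{a^n}\circ h_m+r_m-r_{a^{n+1}}$ shows that $\psi\circ h_m+r_m-\psi$ is constant for each $m$. Take $g_0=e^\psi/\int e^\psi$. Then $(G_0\circ h_m)'$ is a constant multiple of $G_0'$, and the system is linear.
\end{proof}

For a non-linear system, \eqref{flat} fails. We can thus fix $D>0$, an integer $n_0$ and two words $u_0,v_0\in\Sigma^{n_0}$ with
\begin{equation}\label{D0}
\osc\Psi_{u_0,v_0}\ge2D,\qquad 2B\rho^{\eta n_0}\le D .
\end{equation}
By \eqref{prefix},
\begin{equation}\label{D}
\osc\Psi_{u,v}\ge D\quad\text{whenever $u$ ends with $u_0$ and $v$ ends with $v_0$.}
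\end{equation}

\hd{3.4. Proof of Theorem \ref{nonlin}$(a)$.}
Let the system be non-linear, and put $\kappa=1/\eta-1$. We use the normalised operator $\bP_tf=\varphi^{-1}\tH_{1+it}[\varphi f]$. Its iterates are
\[
\bP_t^nf=\sum_{w\in\Sigma^n}\gamma_w\,e^{itr_w}f\circ h_w,\qquad
\gamma_w=|h_w'|\,\frac{\varphi\circ h_w}{\varphi}\asymp b_w,\qquad\sum_{w\in\Sigma^n}\gamma_w=1 .
\]
It does not increase the supremum norm. Multiplication by $\varphi^{\pm1}$ is bounded in the $(t)$--norms uniformly in $t$, so Lemma \ref{basic}$(b,c)$ applies to $\bP_t$. The \emph{defect} of a function $f$ along a word $w$ is the function
\[
d_w=\big|e^{itr_w}f\circ h_w-f\big| .
\]

\begin{Lem}\label{energy}
If $\|f\|_\infty\le1$ and $\|f-\bP_tf\|_\infty\le\eps$, then $\sum_{w\in\Sigma^n}b_w\int_\I d_w^2\ll n\eps$, uniformly in $n$ and $t$.
\end{Lem}

\begin{proof}
Expanding the squares gives $\sum_w\gamma_wd_w^2=\bP_0^n|f|^2+|f|^2-2\Re(\bar f\,\bP_t^nf)$. The operator $\bP_0$ preserves integrals against $\varphi$. So the integral of this sum against $\varphi$ equals $2\Re\int\bar f(f-\bP_t^nf)\varphi$, which is at most $2n\eps$.
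\end{proof}

The \emph{content} $\cM(Z)$ of a set $Z\subset\I$ is the infimum of $\sum_i|J_i|^\eta$ over the countable covers of $Z$ by intervals $J_i$. It is subadditive, and for $\eta=1$ it is the Lebesgue outer measure. For a real $\eta$--H\"older function $\Psi$, the outer measure of $\Psi(Z)$ satisfies
\begin{equation}\label{image}
|\Psi(Z)|\le[\Psi]\,\cM(Z).
\end{equation}

\begin{Lem}\label{content}
Let $a,Q>0$, and let $d\ge0$ be a function on $\I$ with $[d]\le Q$. Then
\[
\cM(\{d\ge a\})\le\frac4{a^2}\Big(1+\Big(\frac{2Q}a\Big)^\kappa\Big)\int_\I d^2 .
\]
\end{Lem}

\begin{proof}
Cut $\I$ into $k=\lceil(2Q/a)^{1/\eta}\rceil$ equal intervals. If one of them meets $\{d\ge a\}$, then $d\ge a/2$ on the whole of it. There are thus at most $4ka^{-2}\int d^2$ such intervals. Each contributes $k^{-\eta}$, and $k^{1-\eta}\le1+(2Q/a)^\kappa$.
\end{proof}

The following lemma is the central estimate.

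\begin{Lem}\label{core}
There is $\eps_0>0$ such that, for all large $|t|$ and all $f$ with $\|f\|_\infty=1$,
\[
\|f-\bP_tf\|_{(t)}>\frac{\eps_0}{|t|^\kappa+\log|t|}.
\]
\end{Lem}

\begin{proof}
By complex conjugation we may take $t>0$. Assume that $\|f\|_\infty=1$ and
\[
\|f-\bP_tf\|_{(t)}\le\eps:=\eps_0/(t^\kappa+\log t),\qquad\eps_0\le1 .
\]
The constants below do not depend on $t$, $f$ or $\eps_0$. Lemma \ref{basic}$(b)$ gives $[f]\ll t$. Let $N$ be the least integer with $\max(\theta,\rho^\eta)^N\le t^{-2}$. Then $N\asymp\log t$ and $N\eps\ll\eps_0$. We endow $\Sigma^N$ with the probability $(b_w)$ and write $\mathbb E$ for the expectation. By \eqref{dist}, a given suffix $v$ has probability between $b_v/K$ and $Kb_v$.

\smallskip\emph{Step 1: the modulus of $f$.}
By \eqref{gap} applied to $\varphi|f|$,
\[
1=\|f\|_\infty\le\big\|\bP_0^N|f|\big\|_\infty+N\eps\le\int|f|\varphi+O(\eps_0+1/t).
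\]
Hence $\int(1-|f|)\ll\eps_0+1/t$. For $w\in\Sigma^N$, put $f_w=f(h_w(0))$. Since $[f]\rho^{\eta N}\ll1/t$, we obtain
\begin{equation}\label{modulus}
\|f\circ h_w-f_w\|_\infty\ll1/t,\qquad\mathbb E(1-|f_w|)\ll\eps_0+1/t .
\end{equation}

\smallskip\emph{Step 2: the exceptional sets.}
For $w\in\Sigma^N$, let $Z_w=\{d_w\ge1/10\}$. We claim that
\begin{equation}\label{claim}
\mathbb E\,\cM(Z_w)\ll\eps_0 .
\end{equation}
For $\eta=1$, this follows from Lemma \ref{energy} with $n=N$ and Chebyshev's inequality.

Let now $\eta<1$. For $0\le n<N$, write $w=umv$ with $m\in\Sigma$ and $|v|=n$, and put
\[
d_{w,n}=d_m\circ h_v=\big|e^{itr_{mv}}f\circ h_{mv}-e^{itr_v}f\circ h_v\big| .
\]
Telescoping gives $d_w\le\sum_{n<N}d_{w,n}$. The numbers $a_n=1/(20(n+1)^2)$ have a sum less than $1/10$, so
\[
Z_w\subset\bigcup_{n<N}\{d_{w,n}\ge a_n\}.
\]
We have $[d_m]\le At+2[f]\ll t$ uniformly in $m$, and hence $[d_{w,n}]\ll t\rho^{\eta n}$. Moreover, \eqref{dist}, a change of variables and Lemma \ref{energy} for words of length one give
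\[
\mathbb E\int d_{w,n}^2\le K^2\sum_mb_m\sum_{v\in\Sigma^n}b_v\int d_m^2\circ h_v\le K^3\sum_mb_m\int d_m^2\ll\eps .
\]
Lemma \ref{content} now yields
\[
\mathbb E\,\cM(Z_w)\ll\eps\sum_{n<N}(n+1)^4\Big(1+t^\kappa\rho^{(1-\eta)n}(n+1)^{2\kappa}\Big)\ll\eps\,(N^5+t^\kappa)\ll\eps_0,
\]
because $\kappa>0$. This proves \eqref{claim}.

\smallskip\emph{Step 3: comparison of two branches.}
By \eqref{modulus}, \eqref{claim} and Markov's inequality, the two conditions
\[
|f_w|\ge9/10,\qquad\cM(Z_w)\le D/(16B)
\]
hold outside a set of words of probability $O(\eps_0+1/t)$. Fix $\eps_0$ so small that, for large $t$, this probability is less than $\min(b_{u_0},b_{v_0})/K$. Then both conditions hold for some $u\in\Sigma^N$ ending with $u_0$ and for some $v\in\Sigma^N$ ending with $v_0$.

Put $\Psi=\Psi_{u,v}$ and $Z=Z_u\cup Z_v$. Since $[\Psi]\le2B$, inequality \eqref{image} gives $|\Psi(Z)|\le D/4$. For $x\notin Z$ and $t$ large, \eqref{modulus} gives
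\[
\big|e^{itr_u(x)}f_u-e^{itr_v(x)}f_v\big|\le d_u(x)+d_v(x)+O(1/t)\le1/4 .
\]
So $e^{it\Psi(x)}$ is within $1/3$ of $f_v/f_u$, and it stays in a fixed arc of length $\pi/2$ of the unit circle. Consequently $\Psi(\I\setminus Z)$ lies in a set of period $2\pi/t$ which occupies a quarter of each period.

By \eqref{D} and continuity, $\Psi(\I)$ contains an interval of length $D$. The periodic set covers at most $D/4+\pi/(2t)$ of this interval, and $\Psi(Z)$ covers at most $D/4$. Hence $D\le D/2+\pi/(2t)$, which is false for large $t$.
\end{proof}

\begin{Lem}\label{finite}
One has $\cR_0(t)<\infty$ for every $t\ne0$.
\end{Lem}

\begin{proof}
Otherwise Lemma \ref{basic}$(c)$ provides functions $f_k$ with $\|f_k\|_\infty=1$ and $\|f_k-\bP_tf_k\|_{(t)}\to0$. Their H\"older norms are bounded, by Lemma \ref{basic}$(b)$. A subsequence converges uniformly to a H\"older function $f=\bP_tf$ with $\|f\|_\infty=1$. By Lemma \ref{energy}, all its defects vanish. So $|f|=|f|\circ h_w$ for all $w$, which forces $|f|=1$, and $e^{it\Psi_{u,v}}=(f\circ h_v)/(f\circ h_u)$. The diameter of the range of the right side tends to $0$ as $|u|=|v|\to\infty$. But, for $u,v$ as in \eqref{D}, the range of $t\Psi_{u,v}$ contains an interval of length $|t|D$. This is a contradiction.
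\end{proof}

Lemmas \ref{core} and \ref{basic}$(c)$ give $\cR_0(t)\ll|t|^\kappa+\log|t|$ for large $|t|$. By Lemma \ref{finite} and continuity, this holds for all $|t|\ge2$. Lemmas \ref{secant} and \ref{series}$(a)$ then prove Theorem \ref{nonlin}$(a)$. \qed

\hd{3.5. Proof of Theorem \ref{nonlin}$(c)$.}
We use Dolgopyat's estimate in the form proved by Ara\'ujo and Melbourne \cite[Sections 2.1--2.6]{AM}. For a system of the \Good\ Class, their hypotheses (i)--(iv) hold with H\"older exponent $1$ and roof function $\log|T'|$, and their result reads as follows.

\smallskip\noindent\emph{Assume that there is $D'>0$ such that, for arbitrarily large $n$, two words $u,v\in\Sigma^n$ satisfy $\inf_\I|\Psi_{u,v}'|\ge D'$. Then there are $\delta,C,t_0>0$ and $\gamma<1$ such that $\|\tH_s^n\|_{(t)}\le C\gamma^n$ whenever $|\sigma-1|<\delta$, $|t|\ge t_0$ and $n\ge C\log|t|$.}

\smallskip
We check the assumption by a localisation argument, as in \cite{AGY}. By \eqref{D0}, the continuous function $|\Psi_{u_0,v_0}'|$ is at least $2D$ at some point. It is therefore at least $3D/2$ on some interval $\I_z$. Let $a$ be a symbol, and put $u=a^ku_0$, $v=a^kv_0$. By \eqref{prefix}, $|\Psi_{u,v}'|\ge D/2$ on $\I_z$. Since $\Psi_{uz,vz}=\Psi_{u,v}\circ h_z$, we get $\inf_\I|\Psi_{uz,vz}'|\ge Db_z/(2K)$ for every $k$.

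The estimate thus applies. As $\|\tH_s\|_{(t)}$ is bounded, the first $C\log|t|$ terms of $\sum_n\tH_s^n$ have polynomial growth, and the remaining terms have a bounded sum. Lemmas \ref{finite} and \ref{series}$(b)$ conclude the proof. \qed

\hd{3.6. Proof of Theorem \ref{lin}$(a,b)$.}
Let $s=1+it$. The map $f\mapsto g_0^s\cdot(f\circ G_0)$ conjugates the tangent operator of the affine model to $\tH_s$. This map and its inverse are bounded in the $(t)$--norms, uniformly in $t$. To estimate $\cR_0$, we may therefore assume that the branches are affine. Then
\[
\tH_s1=\lambda(s),\qquad\|\tH_sf\|_\infty\le\|f\|_\infty,\qquad[\tH_sf]\le\rho^\eta[f].
\]
The first relation gives $\cR_0(t)\ge|1-\lambda(s)|^{-1}$.

For the upper bound, assume $\lambda(s)\ne1$ and let $F=(I-\tH_s)f$, so that $[f]\le[F]/(1-\rho^\eta)$. Take $N=O(\log\jt)$ with $\rho^{\eta N}\jt\le1$, and put $f_N=\tH_s^Nf$. Then $[f_N]\ll\|F\|_{(t)}$, and
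\[
(1-\lambda(s))f_N(0)=\tH_s^N[F](0)+\tH_s[f_N-f_N(0)](0)=O(\|F\|_{(t)}).
\]
As $\|f\|_\infty\le N\|F\|_\infty+|f_N(0)|+[f_N]$, Lemma \ref{basic}$(c)$ gives $\cR_0(t)\ll|1-\lambda(s)|^{-1}+\log\jt$. Lemma \ref{secant} transfers both bounds to $\cR$.

If $\lambda(1+it)=1$ for some $t\ne0$, then all the $q_m^{it}$ equal $1$. The same then holds at every multiple of $t$, and $\alpha^\star=\infty$. So, when $\alpha^\star<\infty$, Lemma \ref{series}$(a)$ applies with any $\alpha>\alpha^\star$. This proves $(a)$.

Let $\xi$ be the diophantine ratio in {\tt DIOP2} or {\tt DIOP3}. By Proposition \ref{liv}, $\xi=x/y$, where $x$ and $y\ne0$ are integer combinations of finitely many $\log q_m$. Put $\Delta=|1-\lambda(1+it)|^{1/2}$. Then
\[
\Delta^2\ge\sum_mq_m\big(1-\cos(t\log q_m)\big)\ge8\sum_mq_m\operatorname{dist}\Big(\frac{t\log q_m}{2\pi},\mathbb Z\Big)^2 .
\]
So there are integers $j,n$ with $tx/2\pi=j+O(\Delta)$ and $ty/2\pi=n+O(\Delta)$. For large $t$ we have $|n|\asymp t$, and for every $\mu'>\mu$ we obtain $\Delta\gg|n\xi-j|\gg t^{-1-\mu'}$. Hence $\alpha^\star\le2\mu+2$. \qed

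\smallskip
Theorem \ref{main}$(a)$ is now proved.

\section{Proofs of optimality.}

\hd{4.1. A necessary condition for tameness.}
The definition of H--tameness allows any polynomial growth. The next lemma shows that the exponent of the region nevertheless limits the growth for $\sigma\ge1$.

\begin{Lem}\label{circles}
If a source of $\Good(\eta)$ is H--tame of exponent $\alpha$, then $|\Lambda(\sigma+it)|\ll t^\alpha\log t$ for $\sigma\ge1$ and large $t$.
\end{Lem}

\begin{proof}
Let $r=ct^{-\alpha}$ with $c$ small. Consider the discs of centre $1+r+it$ and radii $r(1-1/\log t)$, $r$ and $2r$. On the first one, $|\Lambda|\ll t^\alpha\log t$ by \eqref{triv}. The third one lies in the tameness region, where $|\Lambda|\le t^C$. In Hadamard's three circles inequality, the outer circle has weight $O(1/\log t)$ and so contributes a bounded factor. The bound therefore holds on the second disc, which covers $1\le\sigma\le1+2r$. For larger $\sigma$ it follows from \eqref{triv}.
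\end{proof}

\begin{proof}[Proof of Theorem \ref{lin}$(c)$]
With the density $g_0$, the source is memoryless and $\Lambda=1/(1-\lambda)$. By Lemma \ref{circles}, H--tameness of exponent $\alpha$ implies $\alpha\ge\alpha^\star$. Next, Dirichlet's theorem on simultaneous approximation provides $t_j\to\infty$ with $q_m^{it_j}\to1$ for every $m$. By $(G3)$, $\lambda(s+it_j)$ tends to $\lambda(s)$ uniformly near $s=1$. By Hurwitz's theorem, $\Lambda$ has poles at points $1+it_j+o(1)$, and the source is not S--tame.
\end{proof}

\hd{4.2. A family of examples, and the value $2\mu+2$.}
Fix $\xi\in(0,1)$, diophantine with exponent $\mu$. Let $M\ge4$ be an integer, and let $V:\I\to[0,1]$ be an $\eta$--H\"older function with $V(0)=\xi$. We take $M$ increasing branches, whose images are placed from left to right, with
\[
h_1'(x)=e^{-\tau(M+V(x))},\qquad h_2'=e^{-\tau(M+1)},\qquad h_m'=e^{-\tau M}\quad(3\le m\le M).
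\]
The total length of the images decreases from $M$ to $0$ as $\tau$ goes from $0$ to $\infty$, and we choose $\tau$ so that it equals $1$. With $\rho=e^{-\tau M}$ we have
\begin{equation}\label{rho}
\frac1M\le\rho\le\frac1{M-2},\qquad\tau\le1,\qquad\rho^2\le h_m'\le\rho .
\end{equation}
The system belongs to $\Good(\eta)$, and the constant $K$ of \eqref{dist} can be chosen independent of $M$. The density is uniform, so that $p_w=b_w$. Since $h_1$ fixes $0$,
\[
\frac{c(h_1)}{c(h_3)}=1+\frac\xi M,\qquad\frac{c(h_3)-c(h_1)}{c(h_3)-c(h_2)}=\xi .
\]
Both {\tt DIOP2} and {\tt DIOP3} thus hold with exponent $\mu$.

First take $V\equiv\xi$. The branches are affine, and the source is memoryless, of entropy $\mathsf h=-\sum_m q_m\log q_m$. Let $\mu'<\mu$, and let $(j,n)$ run through a sequence with $n\to\infty$ and $|n\xi-j|\le n^{-1-\mu'}$. Put
\[
\vartheta=2\pi(j-n\xi),\qquad t=\frac{2\pi n}\tau+\frac{q_1\vartheta}{\mathsf h},\qquad
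\vartheta_m=\vartheta\,\mathbf 1_{m=1}+\frac{q_1\vartheta}{\mathsf h}\log q_m .
\]
Then $q_m^{it}=e^{i\vartheta_m}$ and $\sum_mq_m\vartheta_m=0$. So $|1-\lambda(1+it)|\ll\vartheta^2\ll t^{-2-2\mu'}$, for $\mu'$ close to $\mu$, and $\alpha^\star\ge2\mu+2$. By Theorem \ref{lin}$(c)$, this proves Theorem \ref{main}$(b)$ when $2\mu+2\ge1/\eta-1$, that is, when $\eta\ge1/(2\mu+3)$.

\hd{4.3. A devil's staircase, and the value $1/\eta-1$.}
Let $\eta<1$ and $\kappa=1/\eta-1$. Consider the symmetric Cantor set of ratio $2^{-1/\eta}$ in $\I$. Its $j$--th stage $C_j$ consists of $2^j$ closed intervals of length $2^{-j/\eta}$, and has measure
\[
\eps_j=2^{-j\kappa}.
\]
Let $\Phi$ be the associated Cantor function, extended by $0$ to the left of $\I$ and by $1$ to the right. It is $\eta$--H\"older, and $2^j\Phi$ is an integer outside $C_j$. For $0<r\le1$,
\begin{equation}\label{nbhd}
\big|\{x;\ \operatorname{dist}(x,C_j)\le r\}\big|\le6(\eps_j+r^{1-\eta}).
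\end{equation}
Indeed, if $r\le2^{-j/\eta}$, the measure is at most $3\eps_j$. Otherwise $2^{-i/\eta}<r\le2^{-(i-1)/\eta}$ for some $1\le i\le j$, and the inclusion $C_j\subset C_i$ bounds the measure by $3r\,2^i\le6r^{1-\eta}$.

Choose $x_0\in(0,1)$ with $\Phi(x_0)=\xi$, and take $V(x)=\Phi(x_0+x)$ in 4.2. Let $M$ be so large that $\rho\le x_0$. Then $V=1$ on $\I_M=[1-\rho,1]$, and
\[
2c(h_1\circ h_M)=-\tau(2M+1)\ne-\tau(2M+\xi)=c(h_1)+c(h_M).
\]
The system is non-linear, by Proposition \ref{liv}.

\begin{Lem}\label{stair}
For $j\ge1$, put $t_j=2\pi2^j/\tau$, and define $\delta_j>0$ by $\rho^{\delta_j}=1-\eps_j$. If $M$ is large enough, then $\Re\Lambda(1+\delta_j+it_j)\ge1/(4\eps_j)$ for all $j\ge1$.
\end{Lem}

\begin{proof}
Call a word $w$ exceptional if $b_w^{it_j}\ne1$. The length $b_w$ is the product of the ratios $b_{mv}/b_v$ over the non-empty suffixes $mv$ of $w$. Each ratio is a value of $h_m'$ on $\I_v$. Its power $it_j$ therefore equals $1$, unless $m=1$ and $\I_v$ meets $C_j-x_0$.

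Under the probability $(b_w)$ on $\Sigma^n$, the suffix $1v$ has probability at most $Kb_{1v}\le K\rho\,b_v$. The intervals $\I_v$ with $|v|=k$ which meet $C_j-x_0$ lie within $\rho^k$ of this set. By \eqref{nbhd} and \eqref{rho}, the exceptional words of length $n$ thus have total probability
\[
\beta_n\le6K\rho\sum_{k<n}\big(\eps_j+\rho^{k(1-\eta)}\big)\le\frac CM(1+n\eps_j),
\]
where $C$ does not depend on $M$, $n$ or $j$.

Put $y=1-\eps_j$. By \eqref{rho}, $y^{2n}\le b_w^{\delta_j}\le y^n$ for $w\in\Sigma^n$. Hence
\[
\Re\Lambda(1+\delta_j+it_j)\ge\sum_{n\ge0}y^{2n}-2\sum_{n\ge0}y^n\beta_n\ge\frac1{2\eps_j}-\frac{4C}{M\eps_j},
\]
and it suffices to take $M\ge16C$.
\end{proof}

Fix such an $M$. Then $\delta_j\asymp\eps_j\asymp t_j^{-\kappa}$. By Lemmas \ref{circles} and \ref{stair}, the source is not H--tame of any exponent $\alpha<\kappa$. This proves the remaining case of Theorem \ref{main}$(b)$.

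For the uniform density, one has $\Lambda(s)=(I-\sH_s)^{-1}[1](0,1)$ when $\sigma>1$. Apply Lemma \ref{basic}$(d)$ with $Q=\max(1,\cR(t_j))$. Either $\delta_j>c/Q$, or $|\Lambda(1+\delta_j+it_j)|\le2Q$. In both cases $Q\gg1/\eps_j$, so that $\cR(t_j)\gg t_j^\kappa$ for large $j$. This proves Theorem \ref{nonlin}$(b)$. \qed

\hd{4.4. The role of the density.}
A particular density may cancel poles, which explains the wording of Corollary \ref{class}. Take the binary system $T(x)=2x\bmod1$, which is linear with $\alpha^\star=\infty$, and the density $g(x)=1/((1+x)\log2)$. Then
\[
\int_\I g^s=(\log2)^{-s}\,\frac{1-2^{1-s}}{s-1},\qquad\tH_s1=2^{1-s}.
\]
Lipschitz functions of integral zero are preserved by $\tH_s$, and satisfy $\|\tH_s^nf\|_\infty\le[\tH_s^nf]\le2^{-n\sigma}[f]$. So $(I-\tH_s)^{-1}[g^s]-(\log2)^{-s}/(s-1)$ is analytic and $O(|s|)$ in the strip $|\sigma-1|<\delta_0$. By Lemma \ref{series}, this source is S--tame, although the same system with the uniform density is not even H--tame.

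\end{document}
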